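# Matching an epitome in polynomial time: the exact approximation threshold for structures with a *light* boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Epitome driven segmentation extracts a structure from a 3-D image by minimizing a Markov Random Field (MRF) energy plus the squared distance between the foreground histogram and a given histogram, the *epitome*. Motwani et al. drop a constant term from this energy and state a factor 4 guarantee for a rounding scheme. We show that the scheme has no constant ratio, and we determine what is possible instead, for nonnegative costs.

Let $E_0$ be the energy of the empty foreground. The *gain* of a segmentation is the amount by which it lowers this energy. Fix a rational $\nu\in[0,1)$. Suppose that some optimal segmentation of the $n$ voxels has boundary cost at most $E_0/\log^2 n$, and that its other costs total at most $\nu^2E_0$. Then the gain can be approximated in polynomial time within every factor above
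$$4\,\frac{1+\nu}{1-\nu},$$
and within no factor below it unless P = NP. The algorithm allows any number of histogram bins. Assuming the hardness of Unique Games, the boundary bound cannot be relaxed to a fixed fraction of $E_0$: no constant factor is then possible, even on two image slices.

## 1 Introduction

A white matter structure such as the corpus callosum is hard to recognize one voxel at a time. Motwani, Adluru, Hinrichs, Alexander and Singh [1] therefore summarize expert segmentations of the structure as a histogram over a dictionary of codewords. They then search a new image for a smooth region with a similar histogram. Their method solves a half-integral relaxation by maximum flow, and their Theorem 1 states that rounding all fractional variables up gives a factor 4 approximation.

We ask how good a guarantee any efficient algorithm can offer for this model. Two features of [1] shape the question. First, the objective analyzed there omits the squared norm of the epitome. It thus measures progress from the empty foreground, and good solutions can have negative value. Second, the epitome comes from *other* subjects, so even the correct structure matches it only up to some relative error $\nu$. A useful answer should say how the difficulty depends on $\nu$.

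For structures with a light boundary and a perfect match, the best possible factor turns out to be 4. The reason is unrelated to half-integrality. On the hardest images, an efficient algorithm can do no better than if its count in each bin were the target multiplied by a Poisson variable $Z$. If $Z$ has mean $\mu$, then $\mathbb E(Z-1)^2=1-\mu+\mu^2\ge 3/4$, so only a quarter of the error can be removed.

Our **main contributions**, all for nonnegative costs, are the following.

**(i)** We find the exact threshold $4(1+\nu)/(1-\nu)$ for approximating the gain when some optimum has mismatch at most $\nu<1$ and boundary cost at most $E_0/\log^2n$ (Corollary 1). The underlying hardness gap holds on 3-D lattices with uniform smoothness weights, bounded bins and no unary terms (Theorem 3).

**(ii)** We compare epitomes with classifiers, a comparison that [1] makes experimentally. Let $\lambda\Delta$ be the smallest histogram penalty achievable by a classifier that sees only codewords. If no target exceeds the size of its bin, we find a segmentation of energy at most $(3/4+\varepsilon)\lambda\Delta+O(\varepsilon^{-1}\log n)\,\mathrm{OPT}$ (Theorem 2). Lowering $3/4$ is NP-hard, whatever factor multiplies OPT (Corollary 2).

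**(iii)** On one slice with four neighbors per pixel, the factor $\log n$ in our guarantees becomes a constant. On two slices it cannot be made constant, assuming the hardness of Unique Games and P ≠ NP (Theorem 4).

## 2 Preliminaries

We first fix the energy, then review earlier guarantees, and finally examine the rounding of [1].

### 2.1 Epitome-based MRFs

An image is a set $V$ of $n\ge2$ voxels with an adjacency relation $i\sim j$. The codewords partition $V$ into bins $H_1,\dots,H_\beta$, of sizes $n_b$. The epitome $\hat h_b$, smoothness weights $c_{ij}$ and unary costs $w_{j0},w_{j1}$ are nonnegative rationals, and $\lambda>0$ is rational. A foreground $S\subseteq V$ with indicator vector $x$ has energy $E(S)=C(S)+D(S)$, where
$$C(S)=\sum_{i\sim j}c_{ij}|x_i-x_j|,\qquad D(S)=\sum_{j\notin S}w_{j0}+\sum_{j\in S}w_{j1}+\lambda\sum_b\big(|S\cap H_b|-\hat h_b\big)^2 .$$
Write $\mathrm{OPT}=\min_SE(S)$ and
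$$E_0=E(\emptyset)=\sum_jw_{j0}+\lambda\sum_b\hat h_b^2,\qquad G(S)=E_0-E(S).$$
We assume $E_0>0$, since otherwise the empty set is optimal. We call $C(S)$ the *boundary cost*, $\sqrt{D(S)/E_0}$ the *mismatch*, and $G(S)$ the *gain*. Without unary terms, the mismatch is the relative Euclidean error of the histogram.

The objective of Problem (6) in [1] is $\sum_jw_{j0}-G(S)$. Thus $-G$ is that objective with its remaining constant removed. The two coincide on all the hard instances of §6. A *$\rho$-approximation of the gain* is a set $S$ with $G(S)\ge\rho^{-1}\max G$.

### 2.2 From histogram matching toward covering problems

Histogram penalties entered cosegmentation with Rother et al. [2]. The squared penalty and its half-integral relaxation come from [3], and a reward in place of the penalty gives a tractable model [4]. Lim et al. [5] handle global statistics by Lagrangian methods. General binary pairwise energies are highly inapproximable [6], but that result does not identify a threshold for this model.

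For a fixed number of bins, dynamic programming on Räcke's trees [7] approximates $E$ within $O(\log n)$, in time $n^{O(\beta)}$. For a single size constraint, Bansal et al. [8] give bicriteria algorithms, with constant factors on planar graphs. Our relaxation and clusters are close to their linear program and "LP separators".

The closest sharp thresholds concern set systems. Feige [9] proved the $1-1/e$ threshold for maximum coverage. Guruswami and Trevisan [10] obtained a factor $e$ for satisfiable exact hitting set by randomized rounding. Barman, Fawzi and Fermé [11] showed that Poisson variables determine the threshold for nondecreasing concave coverage functions of sublinear growth.

We take the Poisson viewpoint and Feige's partition gadget from this literature. Its theorems do not cover our objective, which is not monotone, can be negative, has an inexact target, and includes a cut function.

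### 2.3 The round-up scheme

**Proposition 1.** *For every $n\ge3$, there is an instance with $n$ voxels on which the round-up scheme of [1] has ratio $n$ for Problem (6) of [1].*

*Proof.* Take one bin with $\hat h=1$, all $c_{ij}=0$, and all $w_{j0}=w_{j1}=\lambda$. Every capacity in the network of [1] is then nonnegative. The network solves the roof-dual relaxation [12], which here minimizes
$$n\lambda-\lambda\sum_jx_j+2\lambda\sum_{i<j}(x_i+x_j-1)_+$$
over $x\in[0,1]^n$. Put $s_{ij}=x_i+x_j-1$. Up to a constant, this objective is
$$\lambda\sum_{i<j}\Big(2(s_{ij})_+-\frac{s_{ij}}{n-1}\Big).$$
Each summand is nonnegative and vanishes only when $s_{ij}=0$. Since $n\ge3$, the unique minimizer is $x\equiv\frac12$, and rounding selects every voxel.

A foreground of size $s$ has value $\lambda(n+s^2-2s)$ in Problem (6) of [1]. This equals $\lambda n(n-1)$ at $s=n$, and its minimum is $\lambda(n-1)$, at $s=1$. ∎

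Theorem 1 of [1] therefore does not hold as stated. Its proof is deferred to a longer version, which we have not seen. We develop a different algorithm next.

## 3 Optimization Model

The unary costs are themselves squared histogram errors on single voxels, since $w_{j0}(1-x_j)=w_{j0}(x_j-1)^2$ and $w_{j1}x_j=w_{j1}x_j^2$. We can therefore write
$$D(S)=\sum_\alpha\omega_\alpha\big(|S\cap B_\alpha|-h_\alpha\big)^2,$$
where $(B_\alpha,h_\alpha,\omega_\alpha)$ ranges over the triples $(H_b,\hat h_b,\lambda)$, $(\{j\},1,w_{j0})$ and $(\{j\},0,w_{j1})$.

Put $\langle y,y'\rangle=\sum_\alpha\omega_\alpha y_\alpha y'_\alpha$, with seminorm $\|\cdot\|$. For $p\in\mathbb R^V$, let $a(p)_\alpha=\sum_{i\in B_\alpha}p_i$. Then
$$E_0=\|h\|^2,\qquad D(S)=\|a(x)-h\|^2,\qquad G(S)=2\langle h,a(x)\rangle-\|a(x)\|^2-C(S).\tag{3.1}$$

Let $\mathcal M$ be the polytope of pairs $(p,d)$ in which $p\in[0,1]^V$, $d$ is a pseudometric on $V$, and
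$$|p_i-p_j|\le d_{ij}\le\min(p_i+p_j,\;2-p_i-p_j)\qquad\text{for all }i,j.$$
It is invariant under $(p,d)\mapsto(1-p,d)$. Define
$$X_{ij}=\tfrac12(p_i+p_j-d_{ij})\ge0,\qquad C(d)=\sum_{i\sim j}c_{ij}d_{ij}.$$
Each segmentation gives a point of $\mathcal M$, with $p=x$, $d_{ij}=|x_i-x_j|$ and $X_{ij}=x_ix_j$.

Fix a rational $\delta\in(0,1]$ and set $K=2+8\kappa/\delta$. Here $\kappa\ge1$ is the decomposition parameter of Fact 1 below. It is $O(\log n)$ in general and $O(1)$ for planar adjacency graphs.

**A program for the gain.** Maximize over $\mathcal M$ the concave function
$$Q(p,d)=2\langle h,a(p)\rangle-\|a(p)\|^2-(1+\delta)\sum_\alpha\omega_\alpha\sum_{i,j\in B_\alpha}X_{ij}-K\,C(d).\tag{3.2}$$
The inner sum is over ordered pairs, including $i=j$. The quadratic term of (3.1) is charged twice on purpose. One charge will pay for the squared mean of each rounded count, and the other for its variance.

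**A program for the comparison with classifiers.** For this program, assume $\hat h_b\le n_b$ for every $b$. A classifier that sees only codewords accepts or rejects whole bins. Its least possible squared histogram error is
$$\Delta=\sum_bg_b^2,\qquad g_b=\min(\hat h_b,\;n_b-\hat h_b).$$
In each bin we count the label with the smaller target. Within bin $b$, let $p'=p$ if $\hat h_b\le n_b/2$, and $p'=1-p$ otherwise. Put $X'_{ij}=(p'_i+p'_j-d_{ij})/2$ and
$$\sigma_b=\Big|\sum_{i\in H_b}p'_i-g_b\Big|,\qquad Y_b=\sum_{i\in H_b}\Big(\sum_{j\in H_b}X'_{ij}-g_bp'_i\Big)_+,\qquad R_b=4g_b\sigma_b+4\sigma_b^2+Y_b.$$
Minimize over $\mathcal M$ the function
$$W(p,d)=K\,C(d)+2\sum_j\big(w_{j0}(1-p_j)+w_{j1}p_j\big)+2\lambda\sum_bR_b.\tag{3.3}$$

With auxiliary variables for the absolute values and positive parts, both problems are convex quadratic programs. Such programs can be solved exactly in polynomial time [13].

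## 4 Rescaled Lengths and Graph Decomposition

Rounding all voxels independently can create a large boundary. Rounding them with one common threshold can create a large variance in the histogram. We will use one threshold per cluster, with clusters obtained from the following standard result.

**Fact 1** (region growing [14]; planar case [15]). *Given a graph on at most $n$ vertices, nonnegative edge capacities $u_e$ and lengths $\ell_e$, and a number $\rho>0$, one can compute in deterministic polynomial time a partition of the vertices with two properties. Any two vertices in the same part are joined in the graph by a path of length at most $\rho$. The edges between parts have total capacity at most $(\kappa/\rho)\sum_eu_e\ell_e$. Here $\kappa=O(\log n)$, and $\kappa=O(1)$ for planar graphs.*

We want smaller clusters where $p$ is close to 0 or 1. Scaling clusters by their distance from terminals is an idea from work on 0-extension and Lipschitz extension [16, 17]. Put $r_i=\min(p_i,1-p_i)$. Given a partition into clusters and $i\in B\subseteq V$, let $m_i(B)$ count the voxels of $B$ in the cluster of $i$.

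**Lemma 1.** *Given $(p,d)\in\mathcal M$, one can compute in polynomial time a partition of $V$ such that:*

*(a) for all $i\in B\subseteq V$, we have $m_i(B)\,p_i\le(1+\delta)\sum_{j\in B}X_{ij}$, and the same holds with $(1-p,d)$ in place of $(p,d)$;*

*(b) the sum of $c_{ij}\min(r_i,r_j)$ over edges between different clusters is at most $(4\kappa/\delta)\,C(d)$.*

*Proof.* Make each voxel with $r_i=0$ a singleton. Its edges contribute nothing to (b). On the graph induced by the other voxels, apply Fact 1 with
$$u_{ij}=c_{ij}\min(r_i,r_j),\qquad \ell_{ij}=\frac{d_{ij}}{\min(r_i,r_j)},\qquad\rho=\frac\delta4 .$$
This proves (b).

Let $i\ne j$ share a cluster, and take a path $i=i_0,\dots,i_k=j$ of length at most $\delta/4$. Put $T_s=r_i+\sum_{s'<s}d_{i_{s'}i_{s'+1}}$. Since $r$ is 1-Lipschitz with respect to $d$, we have $r_{i_s}\le T_s$. Hence $T_{s+1}\le(1+\ell_{i_si_{s+1}})T_s$, and
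$$d_{ij}\le T_k-r_i\le(e^{\delta/4}-1)r_i\le\delta r_i/2 .$$
It follows that
$$X_{ij}\ge p_i-d_{ij}\ge(1-\delta/2)p_i\ge p_i/(1+\delta).$$
This also holds for $j=i$. Summing over the voxels $j\in B$ in the cluster, and using $X_{ij}\ge0$ for the others, gives (a). The construction is unchanged when $p$ is replaced by $1-p$. ∎

## 5 Rounding and Approximation Analysis

We use two rounding maps $\varphi:[0,1]\to[0,1]$. One is the identity. The other, $\varphi_*$, is the piecewise linear function through
$$(0,0),\quad(\tfrac14,\tfrac18),\quad(\tfrac34,\tfrac78),\quad(1,1).$$
Both maps are 2-Lipschitz and satisfy
$$\varphi(1-p)=1-\varphi(p),\qquad \tfrac12p\le\varphi(p)\le\tfrac32p,\qquad\min(\varphi(p),1-\varphi(p))\le\min(p,1-p).\tag{5.1}$$

Set $q_i=\varphi(p_i)$. Each cluster of Lemma 1 draws an independent uniform threshold in $[0,1]$. Voxel $i$ joins $S$ if the threshold of its cluster is below $q_i$. Thus $\Pr(i\in S)=q_i$.

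**Lemma 2.** *The rounding satisfies $\mathbb E\,C(S)\le K\,C(d)$ and, for every $B\subseteq V$,*
$$\operatorname{Var}|S\cap B|\le\sum_{i\in B}m_i(B)\,q_i(1-q_i).$$
*A segmentation of energy at most $\mathbb E\,E(S)$ can be found in deterministic polynomial time.*

*Proof.* Consider an edge with $q_i\le q_j$. Inside a cluster, it is cut with probability $q_j-q_i\le2d_{ij}$. Between clusters, it is cut with probability
$$(q_j-q_i)+2q_i(1-q_j)\le2d_{ij}+2\min(r_i,r_j).$$
This uses (5.1) and the fact that $q_i(1-q_j)$ is at most each of $q_i,q_j,1-q_i,1-q_j$. Lemma 1(b) now gives the first bound.

Variances add across clusters. Within a cluster, the variance of a sum of $m$ variables is at most $m$ times the sum of their variances. This gives the second bound.

Finally, each cluster has at most $n+1$ outcomes, and $E$ is a quadratic polynomial in the indicators. We can therefore compute conditional expectations exactly and fix the clusters one at a time. ∎

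**Theorem 1.** *Given an instance and a rational $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm finds a set $S$ with the following property. For every $\nu\in[0,1]$ and every $S^*$ of mismatch at most $\nu$,*
$$G(S)\ge\Big(\frac{(1-\nu)^2}{4}-\varepsilon\Big)E_0-O(\kappa/\varepsilon)\,C(S^*).$$
*Here $\kappa=O(\log n)$, and $\kappa=O(1)$ if the adjacency graph is planar.*

*Proof.* Take $\delta=\varepsilon$, solve (3.2), and round with the identity map. Lemmas 1(a) and 2 give
$$\mathbb E\,|S\cap B_\alpha|^2\le a(p)_\alpha^2+(1+\delta)\sum_{i,j\in B_\alpha}X_{ij}.$$
By (3.1) and the cut bound of Lemma 2, $\mathbb E\,G(S)\ge\max_{\mathcal M}Q$.

Let $a^*=a(x^*)$, where $x^*$ is the indicator of $S^*$. From $\|a^*-h\|\le\nu\|h\|$ we obtain
$$2\langle h,a^*\rangle-\|a^*\|^2\ge(1-\nu^2)E_0,\qquad\|a^*\|^2\le(1+\nu)^2E_0 .$$
Multiply the point of $S^*$ by $\theta\in[0,1]$. The result lies in $\mathcal M$, because the empty set gives the origin, and it has $X_{ij}=\theta x_i^*x_j^*$. Therefore
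$$\begin{aligned}\max_{\mathcal M}Q&\ge\theta\big(2\langle h,a^*\rangle-\|a^*\|^2\big)-(\theta^2+\delta\theta)\|a^*\|^2-\theta K\,C(S^*)\\&\ge\big[\theta(1-\nu^2)-(\theta^2+\delta\theta)(1+\nu)^2\big]E_0-K\,C(S^*).\end{aligned}$$
At $\theta=\frac{1-\nu}{2(1+\nu)}$, the bracket equals $\frac{(1-\nu)^2}{4}-\frac{\delta(1-\nu^2)}{2}$. Lemma 2 removes the randomness. ∎

The algorithm does not need to know $\nu$. Its guarantee is measured against $E_0$, which can be very large when a user fixes foreground seeds or when the codewords are highly discriminative. The next bound uses the quantity $\lambda\Delta\le E_0$ instead.

**Theorem 2.** *Suppose that $\hat h_b\le n_b$ for all $b$. Given a rational $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm finds a set $S$ with*
$$E(S)\le\big(\tfrac34+\varepsilon\big)\lambda\Delta+O(\kappa/\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Take $\delta=\varepsilon/3$, solve (3.3), and round with $\varphi_*$. We first check that
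$$0\le\varphi_*(p)-p/2\le\sqrt p\;\varphi_*(p).\tag{5.2}$$
The left inequality is part of (5.1). The right one says that $(1-\sqrt p)\varphi_*(p)\le p/2$, which we verify in three ranges.

- For $p\le\frac14$, we have $\varphi_*(p)=p/2$.
- For $\frac14\le p\le\frac12$, we have $\varphi_*(p)\le p$ and $1-\sqrt p\le\frac12$.
- For $p\ge\frac12$, we have $\varphi_*(p)\le\frac32p$ and $1-\sqrt p\le\frac13$.

Fix a bin $H$ and omit its index. By the symmetry in (5.1) and Lemma 1(a), we may assume that $p'=p$ and $g=\hat h$. Otherwise the same argument applies to the background count. With sums over $i\in H$, put
$$P=\sum p_i,\qquad\mu=\sum q_i,\qquad v=\sum q_i(1-q_i).$$
By (5.2) and the Cauchy–Schwarz inequality, $(\mu-P/2)^2\le P\sum q_i^2$. Hence
$$(P-\mu)^2+Pv=\tfrac34P^2+(\mu-P/2)^2-P\sum q_i^2\le\tfrac34P^2.\tag{5.3}$$

By (5.1), $q_i(1-q_i)\le p_i$. For each $i$ with $p_i>0$, multiply Lemma 1(a) by $q_i(1-q_i)/p_i\le1$ and sum. Voxels with $p_i=0$ contribute no variance, so Lemma 2 gives
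$$\operatorname{Var}|S\cap H|\le(1+\delta)(gv+Y).$$
We also have $|P-g|=\sigma$, $|P-\mu|\le P/2$ and $v\le P$. Together with (5.3), these imply
$$(g-\mu)^2+gv\le\tfrac34P^2+2\sigma P+\sigma^2\le\tfrac34g^2+4g\sigma+4\sigma^2 .$$
Adding the squared bias and the variance yields
$$\mathbb E\big(|S\cap H_b|-\hat h_b\big)^2\le(1+\delta)\big(\tfrac34g_b^2+R_b\big).$$
By (5.1), the expected unary cost is at most twice its fractional value. Summing all terms gives
$$\mathbb E\,E(S)\le\tfrac34(1+\delta)\lambda\Delta+\min_{\mathcal M}W .$$

It remains to evaluate $W$ at an optimal segmentation. There $\sigma_b$ is the absolute error in bin $b$, and $Y_b\le(g_b+\sigma_b)\sigma_b$. Thus
$$R_b\le5g_b\sigma_b+5\sigma_b^2\le\delta g_b^2+12\sigma_b^2/\delta .$$
Consequently $\min W\le2\delta\lambda\Delta+\max(K,24/\delta)\,\mathrm{OPT}$. Lemma 2 removes the randomness. ∎

## 6 Hardness Results

**Overview.** We now address three questions. **(i)** Can the function $(1-\nu)^2/4$ in Theorem 1 be increased? **(ii)** Can the constant $3/4$ in Theorem 2 be decreased? **(iii)** Can $\kappa$ be made constant for 3-D images? Our constructions work for every fixed $\lambda>0$, on box lattices with 6, 18 or 26 neighbors. They use integer epitomes and no unary terms.

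**Setup.** A Label Cover instance is a bipartite graph with a map $\pi_{uv}:[L]\to[L']$ on each edge, where $u$ is the left endpoint. A labeling $\psi$ satisfies the edge if $\pi_{uv}(\psi(u))=\psi(v)$. The following consequence of the PCP theorem is obtained by parallel repetition [18] of the clause–variable game of [9].

**Fact 2.** *For every $\gamma>0$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges. This holds for biregular graphs with surjective maps and $L'\ge2$, where the degrees and alphabet sizes depend only on $\gamma$.*

**A hard set system.** We apply a second-moment calculation to Feige's gadget [9].

**Lemma 3.** *For every $\eta\in(0,1)$, there are constants $m,m'$ for which the following holds. Given $m$-element subsets $A_1,\dots,A_N$ of a set $U$, with each element in between $2$ and $m'$ of them, it is NP-hard to distinguish these cases.*

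- *Yes: some subfamily partitions $U$.*
- *No: for every subfamily and every $t\in[\frac12,1]$, the number $Z$ of its sets containing a uniformly random element satisfies $\mathbb E(2tZ-Z^2)\le(t-\frac12)^2+\eta$.*

*Proof.* Let $k=\lceil4/\eta\rceil$ and $\gamma=\eta/(4k^4)$, and take an instance from Fact 2. Replace each left vertex by $k$ copies. This preserves the optimal satisfied fraction and makes the right degree at least $k$.

A *tuple* $e=(v;u_1,\dots,u_k)$ consists of a right vertex and an ordered list of $k$ distinct neighbors. Let $U$ be the set of pairs $(e,y)$ with $e$ a tuple and $y\in[k]^{L'}$. For each left vertex $u$ and label $a$, define
$$A_{u,a}=\{(e,y):\ u=u_s\text{ and }y_{\pi_{uv}(a)}=s\text{ for some }s\in[k]\}.$$
By biregularity, these sets have a common constant size $m$. Each element lies in at most $m'=kL$ of them. By surjectivity, it lies in at least $L'\ge2$ of them.

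Suppose that $\psi$ satisfies all edges. Then $(e,y)$ lies in $A_{u,\psi(u)}$ exactly when $u=u_s$ for $s=y_{\psi(v)}$. These sets therefore partition $U$.

Now suppose that every labeling satisfies at most a $\gamma$ fraction of the edges. A subfamily assigns a list $\Lambda_u\subseteq[L]$ to each left vertex. Fix a tuple $e$, and let $n_{s,l}$ count the labels in $\Lambda_{u_s}$ that $\pi_{u_sv}$ maps to $l$. Conditional on $e$,
$$Z=\sum_{l\in[L']}n_{y_l,l}$$
is a sum of independent variables, with mean $\mu=\frac1k\sum_s|\Lambda_{u_s}|$. Put $f_e=\mathbb E(2tZ-Z^2\mid e)$, so that $f_e\le t^2\le1$. Say that $e$ has a *collision* if $n_{s,l}$ and $n_{s',l}$ are both positive for some $l$ and $s\ne s'$.

If $\mu\ge2$, then $f_e\le2t\mu-\mu^2\le0$. If $\mu<2$ and there is no collision, then
$$\operatorname{Var}(Z\mid e)=\frac1k\Big(1-\frac1k\Big)\sum_{s,l}n_{s,l}^2\ge\Big(1-\frac1k\Big)\mu\ge\mu-\frac2k .$$
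In this case
$$f_e\le(2t-1)\mu-\mu^2+\frac2k\le\Big(t-\frac12\Big)^2+\frac\eta2 .$$

Let $\zeta$ be the fraction of remaining tuples, those with $\mu<2$ and a collision. All their lists have size below $2k$. Label each left vertex independently and uniformly from its list, or arbitrarily if the list is empty. In each remaining tuple, two entries project to the same label with probability at least $1/(4k^2)$.

On the other hand, fix any left labeling. Let $\rho_v$ be the largest fraction of the neighbors of $v$ that project to a single label. The average of $\rho_v$ is at most $\gamma$. Two specified entries of a random tuple at $v$ agree with probability at most $\rho_v$. So at most a $\binom k2\gamma$ fraction of all tuples contain an agreeing pair.

It follows that $\zeta\le2k^4\gamma=\eta/2$. Averaging $f_e$ over all tuples proves the lemma. ∎

### 6.1 The threshold on a lattice

**Theorem 3.** *Fix a rational $\nu\in[0,1)$ and $\varepsilon\in(0,1)$. It is NP-hard to distinguish the following cases for 3-D box lattices without unary terms.*

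- *Yes: some $S^*$ has mismatch $\nu$ and $C(S^*)=O(n^{-1/4})E_0$.*
- *No: every $S$ has $G(S)\le\big(\frac{(1-\nu)^2}{4}+\varepsilon\big)E_0$.*

*The bins have bounded size and satisfy $n_b\ge2\hat h_b$. Moreover, for a constant $c$ depending on $\nu,\varepsilon,\lambda$, either one of the following can be required:*

*(a) every smoothness weight equals $c$;*

*(b) every smoothness weight is $0$ or $c$, and in the Yes case $S^*$ is optimal and has $C(S^*)=0$.*

*Proof.* Apply Lemma 3 with $\eta=\varepsilon/4$. Put $t=1/(1+\nu)$, and fix a positive integer $z$ such that $\hat h=tz$ is an integer. Set $\ell=Nmz$ and $c=\lambda m\hat h^2$.

**Construction.** The image consists of $N$ *blocks* of size $m\ell\times z\ell\times\ell$, placed consecutively along the first axis. Thus $n=\ell^4$. Tile each block with *bricks* of size $m\times z\times1$, indexed by their positions $\xi\in[\ell]^3$.

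There is one bin $(o,\xi)$, with target $\hat h$, for each $o\in U$ and each position $\xi$. In the brick at position $\xi$ of block $i$, assign $z$ voxels to bin $(o,\xi)$ for each $o\in A_i$. Every bin has between $2z$ and $m'z$ voxels, and
$$E_0=\lambda\hat h^2|U|\ell^3 .$$
Edges within blocks have weight $c$. Edges between blocks have weight $c$ in version (a) and weight $0$ in version (b).

**Splitting a brick does not help.** Given $S$, empty each brick that it contains only partially, and call the result $S'$. Emptying one brick lowers at most $m$ bin counts. Lowering a count raises its squared error by at most $\hat h^2$, so $D$ rises by at most $c$. Each such brick contained a cut edge of weight $c$, and the bricks are disjoint. Therefore
$$E(S)\ge D(S').\tag{6.1}$$

**The No case.** At each position $\xi$, the bricks in $S'$ select a subfamily of the sets. If $Z$ of these contain $o$, then bin $(o,\xi)$ has count $zZ$. By (6.1) and Lemma 3,
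$$G(S)\le\lambda z^2|U|\ell^3\Big(\big(t-\tfrac12\big)^2+\eta\Big)=\Big(\frac{(1-\nu)^2}{4}+\frac{\eta}{t^2}\Big)E_0 .$$
Since $t\ge\frac12$, we have $\eta/t^2\le\varepsilon$.

**The Yes case.** Let $S^*$ be the union of the $|U|/m$ blocks whose sets partition $U$. Every bin has count $z=(1+\nu)\hat h$, so the mismatch is $\nu$.

Each block meets other blocks along at most two faces. Each face has $z\ell^2$ voxels, and each of these has at most nine neighbors across the face. Hence, in version (a),
$$C(S^*)\le18z\ell^2c\,\frac{|U|}{m}=\frac{18z}{\ell}E_0=O(n^{-1/4})E_0 .$$
In version (b), $C(S^*)=0$. Also $(Z-t)^2\ge(1-t)^2$ for every integer $Z$. Thus (6.1) gives $E(S)\ge D(S')\ge D(S^*)$ for all $S$, and $S^*$ is optimal. ∎

Call an instance *$\nu$-faithful* if some optimal segmentation has mismatch at most $\nu$ and boundary cost at most $E_0/\log^2n$.

**Corollary 1.** *Fix a rational $\nu\in[0,1)$. On $\nu$-faithful instances, the gain has a polynomial-time $\rho$-approximation for every fixed $\rho>4\frac{1+\nu}{1-\nu}$. Unless P = NP, it has none for any fixed $\rho<4\frac{1+\nu}{1-\nu}$, even on 3-D box lattices.*

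*Proof.* Let the promised optimum have mismatch $\nu_*\le\nu$. Its gain is at most $(1-\nu_*^2)E_0$. Fix a small $\varepsilon>0$. When $n$ exceeds a constant depending on $\varepsilon$, Theorem 1 gives gain at least $\big((1-\nu_*)^2/4-2\varepsilon\big)E_0$. As a fraction of the optimal gain, this is at least
$$\frac{1-\nu}{4(1+\nu)}-\frac{2\varepsilon}{1-\nu^2}.$$
Smaller instances can be solved by enumeration.

The Yes instances of Theorem 3(b) are $\nu$-faithful and have optimal gain $(1-\nu^2)E_0$. If $\rho$ is below the threshold, then $(1-\nu^2)/\rho>(1-\nu)^2/4+\varepsilon$ for small $\varepsilon$. A $\rho$-approximation would therefore distinguish the two cases. ∎

**Corollary 2.** *Unless P = NP, no polynomial-time algorithm guarantees $E(S)\le(\frac34-\varepsilon)\lambda\Delta+\rho\cdot\mathrm{OPT}$ for a fixed $\varepsilon>0$, even if the finite factor $\rho$ depends on the instance.*

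*Proof.* Apply Theorem 3(b) with $\nu=0$ and an accuracy smaller than $\varepsilon$. Since $n_b\ge2\hat h_b$, we have $\lambda\Delta=E_0$. In the Yes case $\mathrm{OPT}=0$. In the No case every energy exceeds $(\frac34-\varepsilon)E_0$. ∎

### 6.2 One slice versus two

A *unique game* is a loopless multigraph with a permutation $\pi_e$ of $[L]$ on each edge $e=(u,v)$. A labeling $\psi$ satisfies $e$ if $\pi_e(\psi(u))=\psi(v)$. The *value* of the game is the largest satisfiable fraction of edges.

By the *hardness of Unique Games* we mean the following statement: for every $\gamma\in(0,\frac12)$, there is an $L$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$. Khot conjectured this [19], and a proof is presented in a recent preprint [20]. Only this subsection uses it. Our reduction lays out the standard label-extended graph of the game on two slices.

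**Theorem 4.** *Assume the hardness of Unique Games. For every $\tau\in(0,1)$, it is NP-hard to distinguish the following cases on $N\times N\times2$ lattices with no unary terms and with $\lambda\Delta=E_0$.*

- *Yes: some $S^*$ matches the epitome exactly and has $C(S^*)\le\tau E_0$.*
- *No: every $S$ has $G(S)\le\tau E_0$.*

*Proof.* Take a game with $M$ edges, $L\ge2$ and $\gamma=\tau/4$. Number the $N=2ML$ triples $(u,e,a)$ in which $u$ is an endpoint of $e$ and $a\in[L]$. To the $i$th triple assign the *wire*
$$\{(i,j,1):j\in[N]\}\cup\{(j,i,2):j\in[N]\}.$$
The wires are connected and partition the lattice. For $i\ne j$, the vertical edge at $(i,j)$ joins wire $i$ to wire $j$.

For each pair $(u,e)$, let its $L$ wires form one bin with target $2N$, the size of a wire. Put $J=\lambda(2N)^2$, so that $E_0=\lambda\Delta=2MJ$. Assign the smoothness weights as follows.

- Every edge inside a wire has weight $E_0$.
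- For $e\ne e'$, one edge between the wires $(u,e,a)$ and $(u,e',a)$ has weight $E_0$.
- For $e=(u,v)$, one edge between the wires $(u,e,a)$ and $(v,e,\pi_e(a))$ has weight $J$.
- All other edges have weight $0$.

A segmentation that cuts an edge of weight $E_0$ has gain at most $0$. The other segmentations correspond to lists $\Lambda_u\subseteq[L]$, and their energy is $J\sum_eF_e$, where
$$F_e=(|\Lambda_u|-1)^2+(|\Lambda_v|-1)^2+|\pi_e(\Lambda_u)\,\triangle\,\Lambda_v|.$$

A labeling of value at least $1-\gamma$ gives singleton lists. These match the epitome exactly and have boundary cost at most $2\gamma MJ\le\tau E_0$.

Suppose instead that the value is at most $\gamma$. If $F_e<2$, both lists have size at most 2. Moreover $\pi_e(\Lambda_u)$ and $\Lambda_v$ must intersect, because $(s-1)^2+s\ge1$ for every integer $s$. Independent random labels from the nonempty lists satisfy such an edge with probability at least $1/4$. Hence at most $4\gamma M$ edges have $F_e<2$, and
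$$G(S)=J\sum_e(2-F_e)\le8\gamma MJ=\tau E_0 .\qquad∎$$

Under this assumption and P ≠ NP, letting $\tau$ tend to $0$ has two consequences. First, the gain has no constant-factor approximation on two slices, even if an exact match is promised whose boundary costs at most any prescribed positive fraction of $E_0$. Second, no guarantee $E(S)\le(1-\varepsilon)\lambda\Delta+\rho\cdot\mathrm{OPT}$ holds there with constants $\varepsilon>0$ and $\rho$. On one slice with four neighbors per pixel, Theorem 2 does give such a guarantee.

## 7 Discussion and Conclusions

We have determined how well the gain of the epitome model can be approximated when an optimal structure has a light boundary. The threshold is 4 for a perfect epitome, and it grows as $4(1+\nu)/(1-\nu)$ as the epitome departs from the structure. Unless P = NP, no polynomial-time relaxation or rounding rule improves on it. Even when a segmentation of zero energy exists, three quarters of the best codeword classifier's histogram penalty is the limit of what can be guaranteed for the energy.

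These are worst-case statements. The hard images have growing dictionaries and large ratios $c/\lambda$, so they do not conflict with the experimental results of [1]. Our programs have $\Theta(n^2)$ variables and are not meant to replace maximum flow on full brain volumes. For an exact match, Theorem 1 recovers a constant fraction of $E_0$ as long as the boundary cost is a small enough multiple of $E_0/\log n$, while Theorem 4 conditionally rules this out when the cost is a constant fraction of $E_0$. We leave the range between these two scales open.

## References

[1] K. Motwani, N. Adluru, C. Hinrichs, A. Alexander, and V. Singh. Epitome driven 3-D Diffusion Tensor image segmentation: on extracting specific structures. In *NIPS*, 2010.

[2] C. Rother, T. Minka, A. Blake, and V. Kolmogorov. Cosegmentation of image pairs by histogram matching: Incorporating a global constraint into MRFs. In *CVPR*, 2006.

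[3] L. Mukherjee, V. Singh, and C. Dyer. Half-integrality based algorithms for cosegmentation of images. In *CVPR*, 2009.

[4] D. Hochbaum and V. Singh. An efficient algorithm for co-segmentation. In *ICCV*, 2009.

[5] Y. Lim, K. Jung, and P. Kohli. Efficient energy minimization for enforcing statistics. arXiv:1307.7800, 2013.

[6] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In *ECCV*, 2016.

[7] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[8] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, and R. Schwartz. Min-max graph partitioning and small set expansion. In *FOCS*, 2011. arXiv:1110.4319.

[9] U. Feige. A threshold of ln n for approximating set cover. *J. of the ACM*, 45(4):634–652, 1998.

[10] V. Guruswami and L. Trevisan. The complexity of making unique choices: Approximating 1-in-k SAT. In *APPROX*, 2005.

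[11] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021. arXiv:2010.00970.

[12] E. Boros and P. Hammer. Pseudo-Boolean optimization. *Disc. Appl. Math.*, 123:155–225, 2002.

[13] M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. and Math. Phys.*, 20(5):223–228, 1980.

[14] N. Garg, V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25(2):235–251, 1996.

[15] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[16] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *SODA*, 2001.

[17] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160:59–95, 2005.

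[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

[19] S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

[20] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
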